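\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\cS}{\mathcal S}
\begin{document}

\title{\bfseries On the Stability of Waterfilling in the Time-Frequency Plane, a Cube-Root Law, and Sources That Imitate the Heat Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hammerich obtained the capacity of the heat channel, and the rate distortion function of the associated Gaussian source, by waterfilling on a Wigner-Ville spectrum (WVS). We ask how far these results extend to other Gaussian sources whose WVS lies within $L^1$ distance $E=o(N)$ of his, where $N\to\infty$ is the time-frequency product and the total energy is about $N/2$. For a distortion $D$ proportional to $N$, waterfilling predicts asymptotically the same rate for all of them. If $E=o(N^{1/3})$, we prove that the true rate is asymptotically at least half of the rate predicted for the distortion $9D/8$. The factor $1/2$ and the exponent $1/3$ are best possible: as soon as $E/N^{1/3}$ is allowed to tend to infinity, the true rate can be one quarter of the predicted one. Analogous statements hold for capacity. With $E=o(N^{1/2})$, rate and capacity can both be $o(N)$, and with $E=O(N^{0.995})$ the rate can be $O(N^{0.79})$. In every example the WVS is positive and nowhere smaller than that of the heat source. The constructions rest on a Szeg\H{o} theorem for operators with periodic step symbols.
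\end{abstract}

\section{Introduction}\label{Section_I}
The rate distortion function of a stationary Gaussian process was described by Kolmogorov in 1956 \cite{Kolmogorov}, \cite{Berger}. If $\Phi(\omega)$ is the density of power over angular frequency, then distortion and rate per unit time are
\[
  D=\int\min\{\theta,\Phi(\omega)\}\dd\omega,\qquad
  R=\frac1{2\pi}\int\frac12\ln_+\frac{\Phi(\omega)}{\theta}\dd\omega,
\]
where $\theta>0$ is the water level and $\ln_+=\max\{0,\ln\}$. Both integrands are Lipschitz functions of $\Phi$. Consequently, it is enough to know where most of the power lies: a change of $\Phi$ that is small in $L^1$ has little effect on the rate.

Hammerich \cite{Ham2011} carried waterfilling over to the time-frequency plane for the heat channel. This channel consists of a linear time-varying (LTV) filter $P$, with parameters $\alpha,\beta>0$ and $N=\alpha\beta=\coth\delta>1$, followed by additive white Gaussian noise. The response of $P$ to white noise, which we call the \emph{heat source}, has the Wigner-Ville spectrum (WVS)
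\begin{equation}
  \Phi_0(t,\omega)=\frac{1}{2\pi\cosh\delta}
      \exp\left(-\frac{t^2}{\alpha^2}-\frac{\omega^2}{\beta^2}\right). \label{WVS0}
\end{equation}
By \cite[Ths.~2 and~4]{Ham2011}, waterfilling on $\Phi_0$ yields capacity and rate distortion function up to $o(N)$. The number $N$ of degrees of freedom (DOFs) is likewise read off from the area that $\Phi_0$ occupies. The theorems were extended in \cite{Ham2016} to filters whose Weyl symbol is a dilate of a fixed Schwartz function. For related results on LTV channels under regularity assumptions, see \cite{FS}, \cite{Jung}.

In this paper we ask whether, as in the stationary case, it is enough to know where most of the energy lies. Consider an arbitrary Gaussian source whose WVS has $L^1$ distance $E=o(N)$ from $\Phi_0$. Fix the distortion $D=\Delta N$, $0<\Delta<1/2$. Waterfilling on the WVS then predicts, up to $o(N)$, the rate $R_0(D)$ of the heat source, which is of order $N$. For the true rate $R(D)$ we prove the following; errors $o(N)$ are suppressed in the first two items.
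\begin{itemize}
\item If $E=o(N^{1/3})$, then $\frac12R_0(\frac98D)\le R(D)\le R_0(D)$. If $E\le N^{o(1)}$, the constant $\frac98$ may be replaced by~$1$, and both bounds are attained.
\item The exponent $1/3$ is sharp. Any allowance for $E$ that grows faster than $N^{1/3}$ admits a source with $R(D)=\frac14R_0(D)$. Past $N^{3/7}$ the factor can be $\frac18$, past $N^{7/15}$ it can be $\frac1{16}$, and so on.
\item There is a source with $E=O(N^{0.995})$ and $R(D)=O(N^{0.79})$.
\end{itemize}
The lower bound and the examples of the second item have counterparts for capacity. All examples arise by \emph{adding} energy to $\Phi_0$, so positivity of the WVS does not rescue the waterfilling formulas.

The closest earlier work comes from quantum optics, where $\Phi_0$ is, after normalization, the Wigner function of a thermal state. Lami \cite{Lami} showed that the even and odd parts of such a state, although orthogonal, are almost indistinguishable by Gaussian measurements. His even state is our example for the factor~$\frac12$. Sabapathy and Winter \cite{SW} constructed random mixtures of comparatively few coherent states whose Wigner function is $L^1$-close to a thermal one. Their construction needs a phase space whose dimension tends to infinity, whereas a signal of one variable offers only a plane. To our knowledge, neither a factor below $\frac12$ in the plane nor a lower bound of the above kind has been given before.

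\section{Sources and Channels Near the Heat Channel}\label{Section_II}
A dilation of the time axis is unitary and preserves area in the time-frequency plane, so we assume $\alpha=\beta$. Points of the plane are written $z=(x,\xi)$. The operator $B$ on $L^2(\mathbb R)$ with Weyl symbol $\sigma_B$ is
\[
  (Bf)(t)=\frac1{2\pi}\iint\sigma_B\Big(\frac{t+t'}2,\xi\Big)e^{i(t-t')\xi}f(t')\dd t'\dd\xi ,
\]
and we put $\Phi_B=\sigma_B/(2\pi)$. For the standard facts of the Weyl calculus we refer to \cite{Folland}. Operator norm and Hilbert--Schmidt norm are denoted by $\|\cdot\|$ and $\|\cdot\|_2$. Information is measured in nats.

\begin{definition}
A \emph{source} is a real zero-mean Gaussian process of finite average energy. We identify it with its covariance operator $A$, a positive trace class operator with real kernel. Its WVS is $\Phi_A$, and its \emph{deviation} is
\[
   E=\int_{\mathbb R^2}|\Phi_A(z)-\Phi_0(z)|\dd z .
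\]
$R_A(D)$ is its rate distortion function for squared error. $C_A(S)$ is the capacity, at average input energy $S$, of a real LTV filter $G$ with $GG^*=A$, followed by white Gaussian noise of two-sided spectral density~$1$.
\end{definition}

Sources will depend on $N$, and all limits refer to $N\to\infty$. As in \cite{Ham2011}, the sign $\doteq$ means equality up to $o(N)$. Throughout, $\Delta\in(0,\frac12)$ and $s>0$ are fixed.

\subsection{The Heat Source}
We recall from \cite{Ham2011} that $P$ is a positive operator with a Gaussian kernel. The heat source $A_0=P^2$ has the Hermite functions $\psi_j$ as eigenfunctions, with eigenvalues $\lambda_j=e^{-(2j+1)\delta}$, $j\ge0$. For $n>0$,
\begin{equation}
  \sigma_{A_0^n}(z)=\frac{e^{-\tanh(n\delta)|z|^2}}{\cosh(n\delta)},\qquad
  \tr A_0^n=\frac1{2\sinh(n\delta)}\doteq\frac N{2n}, \label{powers}
\end{equation}
and $\tr A_0\le N/2$. Call a continuous function $g$ \emph{admissible} if $g(\lambda)/\lambda$ has a finite limit as $\lambda\to0+$. For such $g$, the Szeg\H{o} theorem of \cite{Ham2011} reads
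\begin{equation}
  \tr g(A_0)\doteq\frac1{2\pi}\int g(\sigma_{A_0})\dd z\doteq N\langle g\rangle,\qquad
  \langle g\rangle\triangleq\frac12\int_0^1g(\lambda)\frac{\dd\lambda}{\lambda}. \label{Szego0}
\end{equation}

\subsection{True and Predicted Rates}
For any source, waterfilling on the eigenvalues \cite{Cover} gives the parametric representations
\begin{align}
  D&=\tr\min\{A,\theta\},& R_A(D)&=\tfrac12\tr\ln_+(A/\theta),\label{RD}\\
  S&=\tr(\nu-A^{-1})^+,& C_A(S)&=\tfrac12\tr\ln_+(\nu A).\label{CS}
\end{align}
The Lagrangian form of \eqref{RD} is
\begin{equation}
  R_A(D)=\sup_{\theta>0}\Big[\tr F_\theta(A)-\frac D{2\theta}\Big],\qquad
  F_\theta(\lambda)=\frac12\min\Big\{\frac\lambda\theta,1\Big\}+\frac12\ln_+\frac\lambda\theta .\label{dual}
\end{equation}
Note that $F_\theta$ is concave and increasing, with Lipschitz constant $1/(2\theta)$. Replacing traces in \eqref{RD}, \eqref{CS} by $\langle\cdot\rangle$ defines two functions $r$ and $c$:
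\begin{align*}
  \Delta&=\tfrac12\theta(1-\ln\theta),& r(\Delta)&=\tfrac18\ln^2\theta&&(0<\theta<1),\\
  s&=\tfrac12(\nu\ln\nu-\nu+1),& c(s)&=\tfrac18\ln^2\nu&&(\nu>1).
\end{align*}
These are the functions expressed in \cite{Ham2011} through the Lambert $W$ function. We put $r=0$ on $[\frac12,\infty)$. Observe that
\begin{equation}
  r(\Delta)\sim\tfrac18\ln^2\Delta\quad(\Delta\to0),\qquad c(s)\sim\tfrac18\ln^2s\quad(s\to\infty).\label{logsq}
\end{equation}

\begin{lemma}\label{L1}
Let $M=M(N)\ge1$, and suppose that $\frac MN\tr g(A/M)\to\langle g\rangle$ for every admissible $g$. Then $R_A(\Delta N)\sim\frac NMr(\Delta)$. If $M$ is constant, also $C_A(sN)\doteq\frac NMc(M^2s)$.
\end{lemma}
\begin{proof}[Proof:]
At the water level $M\theta$, Eq.~\eqref{RD} gives $D/N\to\frac12\theta(1-\ln\theta)$ and $MR_A/N\to\frac18\ln^2\theta$. Both quantities are monotone in $\theta$, and their limits are continuous and strictly monotone. Hence $\theta$ may be eliminated. For the capacity, use the level $\nu/M$ in \eqref{CS}; then $M^2S/N\to\frac12(\nu\ln\nu-\nu+1)$ and $MC_A/N\to\frac18\ln^2\nu$.
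\end{proof}

Waterfilling in the time-frequency plane replaces each $\tr g(A)$ in \eqref{RD}, \eqref{CS} by $\frac1{2\pi}\int g(\sigma_A^+)\dd z$. The four functions $g$ involved are Lipschitz, so these integrals differ from those for $A_0$ by $O(E)$. By \eqref{Szego0} and the argument just given, \emph{whenever $E=o(N)$, the predicted rate is $Nr(\Delta)+o(N)$ and the predicted capacity is $Nc(s)+o(N)$.}

\section{Bounds in Terms of the Deviation, and a Cube-Root Law}\label{Section_III}
In this section $A$ is an arbitrary source and $B=A-A_0$.

\subsection{Odd Products of Reflections}
Define the unitary reflections and time-frequency shifts
\[
  (J_zf)(t)=e^{2i\xi(t-x)}f(2x-t),\qquad (T_vf)(t)=e^{iv_1(t+v_2/2)}f(t+v_2).
\]
The symbol of $T_v$ is $e^{iv\cdot z}$. Hence, by \eqref{powers},
\begin{equation}
  A_0=\int u(v)T_v\dd v,\qquad u(v)=\frac{Ne^{-N|v|^2/4}}{4\pi\cosh\delta},\qquad\int u\le1.\label{spread}
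\end{equation}
For a trace class operator $G$ put $\wn G=\int|\Phi_G|\dd z$, so that $E=\wn B$. It is well known \cite{Royer} that
\begin{equation}
  \Phi_G(z)=\frac1\pi\tr(GJ_z),\qquad G=2\int\Phi_G(z)J_z\dd z\quad\text{if }\wn G<\infty.\label{Royer}
\end{equation}

\begin{lemma}\label{L2}
For trace class operators it holds that $\|G\|\le2\wn G$, $|\tr G|\le\wn G$, and
\[
  \wn{G_1G_2G_3}\le4\wn{G_1}\wn{G_2}\wn{G_3},\qquad \wn{A_0G},\ \wn{GA_0}\le\wn G .
\]
\end{lemma}
\begin{proof}[Proof:]
The first bound is immediate from \eqref{Royer}. Letting $n\to0+$ in $\tr(GA_0^n)=\int\Phi_G\,\sigma_{A_0^n}\dd z$ gives $\tr G=\int\Phi_G\dd z$, and so the second. Up to a factor of modulus one, $J_{z_1}J_{z_2}J_{z_3}$ equals $J_{z_1-z_2+z_3}$. Multiplying out \eqref{Royer} and using uniqueness of the symbol, we obtain the third bound. Similarly, $T_vJ_z$ and $J_zT_v$ are unimodular multiples of reflections, whose centers are translates of $z$. Together with \eqref{spread}, this gives the last two bounds.
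\end{proof}

In particular, for fixed polynomials $w,f$ and fixed \emph{odd} $m$,
\begin{equation}
  \tr\big[\big(w(A_0)Bw(A_0)\big)^mf(A_0)\big]=O(E^m).\label{odd}
\end{equation}

\subsection{Bounds for Any Small Deviation}
\begin{theorem}\label{T1}
If $E=o(N)$, then for some $\gamma=\gamma(\Delta)>0$ and all large $N$,
\[
  \gamma\min\{N,(N/E)^{3/2}\}\le R_A(\Delta N)\le Nr(\Delta)+o(N).
\]
\end{theorem}
\begin{proof}[Proof:]
By Lemma~\ref{L2}, $\tr A\doteq N/2$, so $B$ has trace norm $O(N)$. Hence \eqref{odd} with $m=1$ and polynomial approximation show that $\tr B\varphi(A_0)\doteq0$ for every continuous $\varphi$ on $[0,1]$.

Let $X_j$ be the Hermite coefficients of the source, with variances $a_j=\langle A\psi_j,\psi_j\rangle$. Fix $\theta\in(0,1)$ and put $g_j=(1-\theta/\lambda_j)^+$. Use the reproduction $\hat X_j=g_jX_j+\sqrt{\theta g_j}\,Z_j$, with independent standard Gaussian noise variables $Z_j$. The distortion is
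\[
  \sum_j\big[(1-g_j)^2a_j+\theta g_j\big]=\tr\min\{A_0,\theta\}+\sum_j(1-g_j)^2(a_j-\lambda_j).
\]
By concavity of the logarithm, the mutual information is at most
\[
  \sum_j\frac12\ln\Big(1+\frac{g_ja_j}\theta\Big)\le\frac12\tr\ln_+\frac{A_0}\theta+\sum_j\frac{g_j}{2\lambda_j}(a_j-\lambda_j).
\]
In both displays the last sum has the form $\tr B\varphi(A_0)$. Letting $\theta$ increase to the level belonging to $\Delta$ proves the upper bound.

For the lower bound, expand $\tr B^3$ and use $0\le A_0\le I$ and $3\lambda^2\le\frac12\lambda^3+\frac92\lambda$:
\[
  4E^3\ge\tr B^3\ge\tr A^3-3\tr A^2-\tr A_0^3\ge\tfrac12\tr A^3-O(N).
\]
Thus $\tr A^3\le K(N+E^3)$ for an absolute constant $K$ and large $N$. Put $\eta=\frac13(\frac12-\Delta)$ and $\theta^2=K(N+E^3)/(\eta N)$. Then
\[
   \tr\min\{A,\theta\}\ge\tr A-\theta^{-2}\tr A^3\ge(\Delta+\eta)N
\]
for large $N$, and \eqref{dual} gives $R_A(\Delta N)\ge\eta N/(2\theta)$.
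\end{proof}

\subsection{The Cube-Root Law}
For odd $m\ge3$ define
\[
  \zeta_m(x)=\frac12+\frac{m(x-1)-(x-1)^m}{2(m-1)},\qquad\kappa_m=\sup_{x>0}\frac{2\zeta_m(x)}x .
\]
The polynomial $\zeta_m$ increases from $\zeta_m(0)=0$ to $\zeta_m(2)=1$ and decreases afterwards. Its derivative is at most $m/(2m-2)$, so $1\le\kappa_m\le m/(m-1)$. From $\zeta_3(x)=x^2(3-x)/4$ we get $\kappa_3=9/8$.

\begin{theorem}[Cube-Root Law]\label{T2}
If $E=o(N^{1/3})$, then
\[
  R_A(\Delta N)\ge\tfrac12N\,r\big(\tfrac98\Delta\big)-o(N),\qquad
  C_A(sN)\ge\tfrac12N\,c\big(\tfrac{16}9s\big)-o(N).
\]
If $E=o(N^{1/m})$ for an odd $m\ge3$, the constants $\frac98$ and $\frac{16}9$ may be replaced by $\kappa_m$ and $2/\kappa_m$. In particular, $E\le N^{o(1)}$ implies $R_A(\Delta N)\ge\frac12Nr(\Delta)-o(N)$. Finally, $E=o(1)$ implies $R_A(\Delta N)\doteq Nr(\Delta)$.
\end{theorem}

The underlying observation is that a positive matrix $I+B'$ with $\tr B'=\tr B'^3=0$ has at least half of full rank. Rosenfeld \cite{Rosenfeld} used it to bound systems of almost orthogonal lines. We need a weighted version, in which $B$ does not commute with the weight.

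\begin{lemma}\label{L3}
Let $F$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, with $F(0)=0$. Let $q\ge0$ be continuous on $[0,1]$, and put $Q=q(A_0)$, $K=QA_0$. If $E=o(N^{1/m})$ with $m\ge3$ odd, and $b=2/\kappa_m$, then
\[
  \tr F(Q^{1/2}AQ^{1/2})\ge\tfrac12\tr F(bK)-o(N).
\]
If $E=o(1)$, the right-hand side may be replaced by $\tr F(K)-o(N)$.
\end{lemma}
\begin{proof}[Proof:]
By the min-max principle, $\tr F(\cdot)$ is monotone on positive trace class operators, and it does not increase under $G\mapsto YGY^*$ with $\|Y\|\le1$. Adding a positive operator $G'$ raises every eigenvalue, by $\tr G'$ in total. So it increases $\tr F$ by at most $F'(0+)\tr G'$.

Fix $\epsilon>0$; implied constants in terms $O(\epsilon N)$ depend only on $F$ and $q$. Let $w$ be a partial sum of the binomial series of $\lambda^{-1/2}=(1-(1-\lambda))^{-1/2}$. Then $w\ge0$ and $\lambda w(\lambda)^2\le1$ on $[0,1]$. We take enough terms to ensure $\int_0^1(1-\lambda w^2)\dd\lambda\le\epsilon$. Put
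\[
  W=w(A_0),\qquad Y=WA_0W,\qquad X=I+WBW=WAW+(I-Y)\ge0.
\]
Since functions of $A_0$ commute,
\[
  K^{1/2}XK^{1/2}=Y^{1/2}Q^{1/2}AQ^{1/2}Y^{1/2}+K(I-Y).
\]
By \eqref{Szego0}, the last term has trace $O(\epsilon N)$ for large $N$. Therefore
\begin{equation}
  \tr F(Q^{1/2}AQ^{1/2})\ge\tr F(K^{1/2}XK^{1/2})-O(\epsilon N).\label{step1}
\end{equation}
If $E=o(1)$, then $X\ge(1-o(1))I$ by Lemma~\ref{L2}, and the last assertion follows.

In general, let $Z=\zeta_m(X)^+$. Then $0\le Z\le I$, $Z\ge\zeta_m(X)$ and $X\ge bZ$. We claim that
\begin{equation}
  \tr F(K^{1/2}XK^{1/2})\ge\tr F(bZ^{1/2}KZ^{1/2})\ge\tr ZF(bK).\label{step2}
\end{equation}
The first inequality holds because $K^{1/2}ZK^{1/2}$ and $Z^{1/2}KZ^{1/2}$ have the same nonzero eigenvalues. For the second, let $(e_j)$ be an orthonormal eigenbasis of the latter operator and $y_j=Z^{1/2}e_j$. Since $\|y_j\|\le1$ and $F(0)=0$, Jensen's inequality gives $F(\langle bKy_j,y_j\rangle)\ge\langle F(bK)y_j,y_j\rangle$. Summation over $j$ proves \eqref{step2}.

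The function $\varphi(\lambda)=F(b\lambda q(\lambda))$ is admissible and nonnegative. Choose a polynomial $f$ with $f\ge0$ and $|f-\varphi|\le\epsilon\lambda$ on $[0,1]$. The operator $\zeta_m(X)-\frac12I$ is a linear combination of $WBW$ and $(WBW)^m$. So \eqref{odd} yields
\[
  \tr ZF(bK)\ge\tr\zeta_m(X)f(A_0)-\epsilon N\ge\tfrac12\tr F(bK)-2\epsilon N-O_\epsilon(E+E^m).
\]
Combine this with \eqref{step1} and \eqref{step2}, and let first $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{T2}:]
For the rate we may assume $\kappa_m\Delta<\frac12$. Let $\theta$ be the level belonging to $\kappa_m\Delta$. Use \eqref{dual} at the level $b\theta$, and Lemma~\ref{L3} with $q=1$. Since $F_{b\theta}(b\lambda)=F_\theta(\lambda)$,
\[
  \liminf\frac{R_A(\Delta N)}N\ge\frac12\langle F_\theta\rangle-\frac\Delta{2b\theta}
  =\frac12\Big[\langle F_\theta\rangle-\frac{\kappa_m\Delta}{2\theta}\Big]=\frac12r(\kappa_m\Delta).
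\]
The case $E\le N^{o(1)}$ follows from $\kappa_m\to1$. The case $E=o(1)$ follows in the same way from the last part of the lemma and Th.~\ref{T1}.

For the capacity, which depends only on the eigenvalues of $A$, we may take the filter to be $A^{1/2}$. Let $\nu$ be the level belonging to some $s'<bs$. Put $q(\lambda)=(\nu-1/\lambda)^+/b$ and $F(x)=\frac12\ln(1+x)$. A Gaussian input with covariance $Q$ has energy $\tr Q\doteq Ns'/b$, which is eventually below $sN$. It achieves the mutual information
\[
   \tr F(Q^{1/2}AQ^{1/2})\ge\tfrac12\tr F(bK)-o(N)\doteq\tfrac12Nc(s').
\]
Finally, let $s'\to bs$.
\end{proof}

\section{Sharpness of the Cube-Root Law}\label{Section_IV}
We keep the filter $P$ and drive it with noise that has a hidden finite group of symmetries. The covariance of that noise is built from a matrix.

\subsection{Noise with a Periodic Step Symbol}
Let $d$ be odd and $\mathrm e(j)=e^{2\pi ij/d}$. For a matrix $H$ indexed by $\Z_d$, put $\tau(H)=d^{-1}\tr H$ and
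\[
  h_H(j,k)=\sum_{y\in\Z_d}H(j-y,j+y)\,\mathrm e(yk),\qquad j,k\in\Z_d .
\]
Up to normalization, this is the discrete Wigner function \cite{Gross}. Its mean value is $\tau(H)$, and for diagonal $H$ it equals $H(j,j)$. Let $\ell=\sqrt{\pi/d}$, and let $[x]$ be the integer nearest to $x/\ell$. We denote by $\hat H$ the operator whose Weyl symbol is the step function $h_H([x],[\xi])$.

\begin{proposition}\label{P1}
The map $H\mapsto\hat H$ is a unital $*$-homomorphism into the bounded operators on $L^2(\mathbb R)$. Suppose that $d=o(N)$, that $H=H(N)$ is real and positive semidefinite, and that $h_H\ge1$. Then $A=P\hat HP$ is a source with
\[
   \Phi_A\ge\Phi_0\quad\text{everywhere},\qquad E=\big(\tfrac12+o(1)\big)N\big(\tau(H)-1\big).
\]
\end{proposition}
\begin{proof}[Proof:] See Appendix A.\end{proof}

This embedding is a relative of the Gottesman--Kitaev--Preskill encoding \cite{GKP}, whose connection with the discrete Wigner function is developed in \cite{DFC}, and of the periodic coarse graining in \cite{Tasca}. The next theorem describes the eigenvalues after filtering. Its error term is relative to $\tau(H)$, which will matter in Section~\ref{Section_V}.

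\begin{theorem}[Szeg\H{o} Theorem]\label{T3}
Let $d=o(N)$ be odd and $0\le H=H(N)\le I$. For every admissible $g$,
\[
  \tr g(P\hat HP)=\frac N2\int_0^1\tau\big(g(\lambda H)\big)\frac{\dd\lambda}\lambda+o\big(N\tau(H)\big).
\]
\end{theorem}
\begin{proof}[Proof:] See Appendix B.\end{proof}

For a projection $\Pi$ the main term is $N\tau(\Pi)\langle g\rangle$. Hence,
\begin{equation}
  \text{if $M\tau(\Pi)\to1$, then $A=MP\hat\Pi P$ satisfies the hypothesis of Lemma~\ref{L1}.}\label{proj}
\end{equation}

\subsection{Partial Reflections and Simplex Codes}
\begin{theorem}\label{T4}
There are sources, defined for all large $N$ and satisfying $\Phi_A\ge\Phi_0$, with the following properties.
\begin{enumerate}
\item[(a)] $E<\frac12$, and for all $\Delta,s$ it holds with $M=2$ that
\begin{equation}
   R_A(\Delta N)\doteq\frac NMr(\Delta),\qquad C_A(sN)\doteq\frac NMc(M^2s).\label{Mfold}
\end{equation}
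\item[(b)] Given $M=2^n\ge4$ and any function $E_*(N)$ with $E_*/N^{(M-2)/(2M-2)}\to\infty$: $E\le E_*$, and \eqref{Mfold} holds for all $\Delta,s$. For $M=4$ the exponent is $1/3$.
\item[(c)] $E=o(N^{1/2})$, and $R_A(\Delta N)\doteq C_A(sN)\doteq0$ for all $\Delta,s$.
\item[(d)] Given $\eta>0$: $E\le N^\eta$, and $\limsup R_A(\Delta N)/N<\frac12r(\Delta)$ for some $\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof:]
(a) Take $A=A_0(I+J_0)$, a multiple of the even thermal state of \cite{Lami}. Its nonzero eigenvalues are $2e^{-(4j+1)\delta}$, $j\ge0$. A Riemann sum shows that Lemma~\ref{L1} applies with $M=2$. By \eqref{kernelpos} in Appendix~A, $\Phi_{A_0J_0}>0$. So $E=\tr A_0J_0=1/(2\cosh\delta)<\frac12$.

(b) Let $d$ be odd and squarefree, and let $d'$ divide $d$. Choose $\varsigma\in\Z_d$ with $\varsigma\equiv-1$ modulo $d'$ and $\varsigma\equiv1$ modulo $d/d'$. Let $U_{d'}$ be the permutation matrix of the involution $j\mapsto\varsigma j$. The equation $j+y=\varsigma(j-y)$ means that $d'\mid j$ and $(d/d')\mid y$. Summing over $y$ gives
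\begin{equation}
  h_{U_{d'}}(j,k)=d'\cdot\mathbf 1\{d'\mid j,\ d'\mid k\}\ge0,\qquad\tau(U_{d'})=1/d'.\label{partial}
\end{equation}

Write $\mu=(M-2)/(2M-2)$, $K_N=\min\{E_*/N^\mu,\ln N\}$ and $L=(N/K_N)^{1/(M-1)}$. By Bertrand's postulate there are distinct odd primes $p_\bu\in(L,2^ML]$, indexed by the $M-1$ nonzero vectors $\bu\in\mathbb F_2^n$. Their product $d$ is $O(N/K_N)=o(N)$. For $\bv\in\mathbb F_2^n$, let $d_\bv$ be the product of those $p_\bu$ with $\bu\cdot\bv=1$. In other words, the primes are selected by the words of the simplex code \cite{MS}. For $\bv\ne0$ there are $M/2$ of them, so $d_\bv\ge L^{M/2}$.

The map $\bv\mapsto U_{d_\bv}$ is an orthogonal representation of $\mathbb F_2^n$. Therefore
\[
  H=\sum_{\bv}U_{d_\bv}=M\Pi
\]
with a real projection $\Pi$. By \eqref{partial}, $h_H\ge1$ and $0\le\tau(H)-1\le ML^{-M/2}$. For $A=P\hat HP$, Prop.~\ref{P1} gives $\Phi_A\ge\Phi_0$ and
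\[
  E=O(NL^{-M/2})=O(N^\mu K_N^{2/3})=o(E_*).
\]
Eq.~\eqref{Mfold} follows from \eqref{proj}.

(c) By (b), there is an increasing sequence $N_n\to\infty$, $n\ge3$, such that for $N\ge N_n$ a source with $M=2^n$ satisfies
\[
  E\le\frac{\sqrt N}n,\qquad R_A\Big(\frac Nn\Big)\le\frac{2N}{2^n}\,r\Big(\frac1n\Big),\qquad C_A(nN)\le\frac{2N}{2^n}\,c(4^nn).
\]
Use that source for $N_n\le N<N_{n+1}$. The claim follows from \eqref{logsq} and the monotonicity of $R_A$ and $C_A$.

(d) Fix an odd $m>\max\{3,1/\eta\}$. Let $d$ be a product of $m$ distinct primes $p_i$, each of order $(N/\ln N)^{1/m}$. Put $V_i=U_{d/p_i}$ and
\[
   H=I+\frac1{m-2}\sum_{i=1}^mV_i .
\]
The $V_i$ are commuting involutions, and their product is $I$ because $m-1$ is even. On a joint eigenvector at most $m-1$ of them equal $-1$. Hence $0\le H\le\Lambda I$ with $\Lambda=(2m-2)/(m-2)>2$. By \eqref{partial} and Prop.~\ref{P1}, $A=P\hat HP$ has $\Phi_A\ge\Phi_0$ and $E=O(N^{1/m}\ln N)$.

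The eigenvalue $\Lambda$ of $H$ has the spectral projection $\prod_i\frac12(I+V_i)$. Its normalized trace is at least $2^{-m}$, since permutation matrices have nonnegative trace. Fix $\Lambda'\in(2,\Lambda)$. Th.~\ref{T3}, applied to $H/\Lambda$, shows that $A$ eventually has at least $\gamma N$ eigenvalues above $\Lambda'$, for some $\gamma>0$. Recall that $\tr A\doteq N/2$. We reduce the distortion of $\lfloor\gamma N\rfloor$ of these components by equal amounts and spend no rate on the others. This gives, as $\epsilon\to0+$,
\[
  \limsup\frac{R_A((\frac12-\epsilon)N)}N\le-\frac\gamma2\ln\Big(1-\frac\epsilon{\gamma\Lambda'}\Big)=\frac\epsilon{2\Lambda'}+O(\epsilon^2).
\]
On the other hand, \eqref{dual} for $A_0$ with $\theta=1$ gives $\frac12r(\frac12-\epsilon)\ge\epsilon/4$. Since $\Lambda'>2$, a small $\epsilon$ proves (d).
\end{proof}

Let us compare Ths.~\ref{T2} and~\ref{T4}. Form the quotient of true and predicted rate, and take the lower limit first as $N\to\infty$ and then as $\Delta\to0$. By \eqref{logsq}, constant factors in the argument of $r$ drop out. So the least possible value under the condition $E=o(N^{1/3})$ is exactly $\frac12$, whereas every allowance $E_*$ with $E_*/N^{1/3}\to\infty$ admits the value $\frac14$. The same holds for capacity as $s\to\infty$. Part (d) shows that the constant $\frac98$ cannot be lowered all the way to $1$ under any condition $E\le N^\eta$.

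\section{A Source with Polynomially Fewer Degrees of Freedom}\label{Section_V}
An integer $d\le N$ has only $N^{o(1)}$ divisors, so the preceding construction cannot save a power of $N$. We now reflect ternary digits instead of residues. This provides many more symmetries, but their discrete Wigner functions take negative values. These values are confined to a small set of midpoints, a phenomenon also exploited in \cite{AMS}. We shall shrink them by random signs and then cover them with a little extra noise.

\subsection{Construction}
\begin{theorem}\label{T5}
There is a source, defined for all large $N$, with $\Phi_A\ge\Phi_0$ and $E=O(N^{0.995})$ such that, for every fixed $\Delta\in(0,\frac12)$,
\[
   R_A(\Delta N)=O(N^{0.79}).
\]
\end{theorem}
\begin{proof}[Proof:]
Let $n$ be the largest multiple of $3$ with $d=3^n\le N/\ln N$, and put $M=2^{n/3}$. Since $\ln2/(3\ln3)>0.2103$, we have $N/M=O(N^{0.79})$. Write the elements of $\Z_d$ as $\sum_{i<n}j_i3^i$ with digits $j_i\in\{-1,0,1\}$. For a set $\cS$ of positions, let $U_\cS$ be the permutation matrix that negates the digits in $\cS$. Its fixed points form the set $\mathcal G_\cS$ of numbers whose digits in $\cS$ vanish. So $\tau(U_\cS)=3^{-|\cS|}$.

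Identify sets of positions with vectors in $\mathbb F_2^n$. For a uniformly random linear map $\bv\mapsto\cS(\bv)$ from $\mathbb F_2^{n/3}$ to $\mathbb F_2^n$, the sum below has expectation at most $2^{n/3}\big(\frac12(1+3^{-1/2})\big)^n$. Hence we can fix a linear map with
\begin{equation}
  \sum_{\bv\ne0}3^{-|\cS(\bv)|/2}\le0.994^n.\label{code}
\end{equation}

Let $\Sigma$ be a diagonal matrix of independent uniform signs $\varepsilon_j$, and put $V_\cS=\Sigma U_\cS\Sigma$. The permutation $U_\cS$ maps $j-y$ to $j+y$ exactly when $j\in\mathcal G_\cS$ and the digits of $y$ are supported in $\cS$. Thus $h_{V_\cS}(j,k)=0$ for $j\notin\mathcal G_\cS$. For $j\in\mathcal G_\cS$,
\[
  h_{V_\cS}(j,k)=1+2\sum_{y}\varepsilon_{j-y}\varepsilon_{j+y}\cos(2\pi yk/d),
\]
where $y$ runs through the $(3^{|\cS|}-1)/2$ positive numbers with digits supported in $\cS$. The pairs $\{j-y,j+y\}$ are disjoint, so the terms are independent. By Hoeffding's inequality, the event $h_{V_\cS}(j,k)<-4\sqrt n\,3^{|\cS|/2}$ has probability at most $e^{-4n}$. There are $18^n<e^{4n}$ triples $(\cS,j,k)$. We can therefore fix signs for which none of these events occurs.

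Now define
\[
  \Pi=\frac1M\sum_\bv V_{\cS(\bv)},\qquad
  \Gamma=4\sqrt n\sum_{\bv\ne0}3^{|\cS(\bv)|/2}\operatorname{diag}\big(\mathbf 1_{\mathcal G_{\cS(\bv)}}\big),\qquad H=M\Pi+\Gamma.
\]
As before, $\Pi$ is a real projection, so $H\ge0$. The term $\bv=0$ contributes $1$ to $h_H$, and $h_\Gamma$ covers the negative values of all other terms. Hence $h_H\ge1$. By \eqref{code},
\[
  0\le M\tau(\Pi)-1\le0.994^n,\qquad\tau(\Gamma)\le4\sqrt n\cdot0.994^n .
\]
Since $0.994<3^{-0.0054}$, Prop.~\ref{P1} shows that $A=P\hat HP$ has $\Phi_A\ge\Phi_0$ and $E=O(N^{0.995})$.

Write $A=A_1+A_2$ with $A_1=MP\hat\Pi P$ and $A_2=P\hat\Gamma P\ge0$. By \eqref{trace} in Appendix~A, $\tr A_2=O(N\tau(\Gamma))=o(N)$. Moreover, $0\le\tr F_\theta(A)-\tr F_\theta(A_1)\le\tr A_2/(2\theta)$ for every $\theta$. So \eqref{dual} gives
\[
  R_{A_1}(\Delta N)\le R_A(\Delta N)\le R_{A_1}(\Delta N-\tr A_2).
\]
By \eqref{proj} and continuity of $r$, we conclude that $R_A(\Delta N)\sim\frac NMr(\Delta)$.
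\end{proof}

\subsection{Discussion}
The source of Th.~\ref{T5} also defeats the counting of DOFs by area. Given $\epsilon>0$, choose $\theta$ so small that $\theta(1-\ln\theta)<\epsilon$. By \eqref{proj}, the eigenvalues of $A_1$ below $M\theta$ eventually sum to at most $\epsilon N/2$. The remaining ones number at most $\tr A_1/(M\theta)$. Since $\tr A_2=o(N)$, some $O_\epsilon(N^{0.79})$ Karhunen--Lo\`eve coefficients of $A$ carry all but $\epsilon N$ of its energy. Yet its WVS is a true, positive energy density and agrees, up to a vanishing fraction of its mass, with that of a source having $N$ DOFs.

Two questions remain open. By Th.~\ref{T1} the rate is of order $N$ whenever $E=O(N^{1/3})$, and by Th.~\ref{T4} it can be $o(N)$ with $E=o(N^{1/2})$. So the exponent $1/3$ is exactly where the factor $\frac12$ is lost, but we do not know where in $[\frac13,\frac12]$ every constant factor is lost. Nor do we know the least possible order of the rate under the sole condition $E=o(N)$. The exponents in Th.~\ref{T5} have not been optimized.

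\section*{Appendix}
\appendix
\section{Wigner-Ville Spectrum of the Filter Response, and Proof of Proposition~\ref{P1}}
\textit{The homomorphism.} For $a,b\in\Z_d$ define the unitary matrix $\Theta_{ab}$ by $(\Theta_{ab}\phi)(j)=\mathrm e(a(j+b))\phi(j+2b)$. These matrices form an orthonormal basis for the inner product $\tau(HH'^*)$. They satisfy $h_{\Theta_{ab}}(j,k)=\mathrm e(aj+bk)$ and
\begin{equation}
  \Theta_{ab}=\mathrm e(ab)\Theta_{10}^a\Theta_{01}^b,\qquad\Theta_{01}\Theta_{10}=\mathrm e(2)\Theta_{10}\Theta_{01},\qquad\Theta_{10}^d=\Theta_{01}^d=I.\label{rel}
\end{equation}
It suffices to show that the operators $\hat\Theta_{ab}$ are unitary and obey the same relations.

The symbol of $\hat\Theta_{ab}$ is $\chi_a(x)\chi_b(\xi)$, where $\chi_a(x)=\mathrm e(a[x])=\chi_1(x)^a$. Since $\chi_a(x+\ell)=\mathrm e(a)\chi_a(x)$ and $d\ell^2=\pi$, the Fourier series of $\chi_a$ is
\begin{equation}
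  \chi_a(x)=\sum_{m\equiv a\ (d)}\gamma_me^{2i\ell mx},\qquad\gamma_m=\frac{\sin(\pi m/d)}{\pi m/d},\qquad\sum_{m\equiv a\ (d)}\gamma_m^2=1,\label{Fourier}
\end{equation}
with $\gamma_0=1$. Let $\mathsf t$ be multiplication by $t$ and $\mathsf p=-i\,\mathrm d/\mathrm dt$. Then $T_v=e^{iv_1v_2/2}e^{iv_1\mathsf t}e^{iv_2\mathsf p}$. For $v=2\ell(m_1,m_2)$ with $m_1\equiv a$ and $m_2\equiv b$, the scalar factor is $\mathrm e(m_1m_2)=\mathrm e(ab)$. It is thus the same for all terms of the double Fourier series, which is the reason for our choice of $\ell$. Summation gives
\[
  \hat\Theta_{ab}=\mathrm e(ab)\,\chi_a(\mathsf t)\,\chi_b(\mathsf p).
\]
(The partial sums of \eqref{Fourier}, multiplied by a Schwartz function, converge in $L^2$. So the identity passes to the limit when tested on Schwartz functions.) This proves unitarity and the first and third relation in \eqref{rel}. Further, $\chi_1(\mathsf p)$ is a series of translations by $2\ell m$ with $m\equiv1$, and $\chi_1(t+2\ell m)=\mathrm e(2)\chi_1(t)$. This proves the second relation.

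If $H$ is real and symmetric, then $h_H$ is real and even in $k$, so $\hat H$ maps real functions to real functions. If also $H\ge0$, then $\hat H\ge0$, and $P\hat HP$ is a source.

\textit{Traces.} By \eqref{Fourier}, the symbol of $\hat H$ is $\sum_vc_ve^{iv\cdot z}$, where
\begin{equation}
  v=2\ell(m_1,m_2)\in2\ell\Z^2,\qquad c_v=\tau(H\Theta_{m_1m_2}^*)\,\gamma_{m_1}\gamma_{m_2}.\label{coeff}
\end{equation}
If $H\ge0$ or $h_H\ge0$, then $|c_v|\le c_0=\tau(H)$. For an operator $G$ with Schwartz kernel we have $\tr(\hat HG)=\int\sigma_{\hat H}\Phi_G\dd z$. With \eqref{powers}, this gives in either case, for fixed $n$ and $d=o(N)$,
\begin{equation}
  \tr(\hat HA_0^n)=\tr A_0^n\sum_vc_ve^{-\coth(n\delta)|v|^2/4}=\frac N{2n}\tau(H)\big(1+o(1)\big),\label{trace}
\end{equation}
because $\ell^2\coth(n\delta)\to\infty$. The term $o(1)$ is uniform in $H$.

\textit{Positivity.} We claim that
\begin{equation}
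   \pi\Phi_{PJ_zP}(z')=\tr(PJ_zPJ_{z'})>0\qquad\text{for all }z,z'.\label{kernelpos}
\end{equation}
Written out with the kernel of $P$, the trace is a convergent Gaussian double integral. It is therefore a nonzero constant times the exponential of a quadratic polynomial in $(z,z')$, and never vanishes. It is real, since $PJ_zP$ and $J_{z'}$ are self-adjoint. At $z=z'=0$ it equals $\tr A_0>0$. This proves the claim.

Now let $h_H\ge1$ and $H'=H-I$, so that $\sigma_{\hat H'}\ge0$. By \eqref{Royer} and \eqref{kernelpos},
\[
  \Phi_A(z)-\Phi_0(z)=\frac1\pi\tr(\hat H'PJ_zP)=\frac1\pi\int\sigma_{\hat H'}(z')\Phi_{PJ_zP}(z')\dd z'\ge0.
\]
As $P\hat H'P$ has a Schwartz kernel, the integral of this function is its trace. Thus $E=\tr(\hat H'A_0)$, and \eqref{trace} completes the proof.\hfill$\Box$

\section{Proof of Theorem~\ref{T3}}
\begin{lemma}\label{L4}
If $d=o(N)$, then $\|[\hat H,A_0]\|_2^2=o\big(N\tau(H^*H)\big)$, uniformly in $H$.
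\end{lemma}
\begin{proof}[Proof:]
Below, $K$ denotes various absolute constants. For $L\ge1$, the terms with $|m|>Ld$ in a residue class contribute at most $K/L$ to $\sum\gamma_m^2$. So \eqref{Fourier}, \eqref{coeff} and orthonormality of the $\Theta_{ab}$ give
\begin{equation}
  \sum_v|c_v|^2=\tau(H^*H),\qquad\sum_{|v|>L\sqrt d}|c_v|^2\le\frac KL\tau(H^*H).\label{tail}
\end{equation}
We have $[T_v,T_y]=\vartheta(v,y)T_{v+y}$ with $\vartheta(v,y)=2i\sin\frac12(v_2y_1-v_1y_2)$, so that $|\vartheta(v,y)|\le\min\{2,|v||y|\}$. By \eqref{spread},
\[
  [\hat H,A_0]=\int\Psi(y)T_y\dd y,\qquad\Psi(y)=\sum_vc_v\,\vartheta(v,y-v)\,u(y-v).
\]
(This holds for the partial sums of the Fourier series, and passes to the limit in the sense of tempered distributions.) By Plancherel's theorem, $\|[\hat H,A_0]\|_2^2=2\pi\int|\Psi|^2$. The lattice spacing $2\ell$ is eventually at least $N^{-1/2}$, so $\sum_vu(y-v)\le KN$ for all $y$. The Cauchy--Schwarz inequality yields
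\[
  |\Psi(y)|^2\le KN\sum_v|c_v|^2\,|\vartheta(v,y-v)|^2\,u(y-v).
\]
Integrate, using $\int u\le1$ and $\int|y|^2u(y)\dd y\le4/N$. With \eqref{tail} we obtain
\[
  \|[\hat H,A_0]\|_2^2\le KN\sum_v|c_v|^2\min\Big\{1,\frac{|v|^2}N\Big\}\le KN\tau(H^*H)\Big(\frac{L^2d}N+\frac1L\Big).
\]
The choice $L=(N/d)^{1/3}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Th.~\ref{T3}:]
As in \cite{JZ}, \cite{Ham2011}, we treat powers first. Write $p=\tau(H)$ and note that $\tau(H^2)\le p$. We claim that for each fixed $n\ge1$
\begin{equation}
  \tr(P\hat HP)^n=\tr(\hat HA_0)^n=\tr(\hat H^nA_0^n)+o(Np).\label{swap}
\end{equation}
For $n=1$ there is nothing to prove. For $n\ge2$, sort the factors by at most $n^2$ exchanges of neighbors. By cyclicity, each exchange changes the trace by $\pm\tr([\hat H,A_0]G)$, where $G$ is a product of $n-1$ factors $\hat H$ and $n-1$ factors $A_0$. Such a product contains $\hat HA_0$ or $A_0\hat H$, and all its factors are contractions. By \eqref{trace},
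\[
  \|G\|_2^2\le\|\hat HA_0\|_2^2=\tr(\hat H^2A_0^2)=O(Np).
\]
Together with Lemma~\ref{L4} and the Cauchy--Schwarz inequality, this proves \eqref{swap}.

Applying \eqref{trace} to $H^n$ now gives $\tr(P\hat HP)^n=\frac N{2n}\tau(H^n)+o(Np)$. This is the theorem for $g(\lambda)=\lambda^n$, and hence for all polynomials without constant term. For admissible $g$ and $\epsilon>0$, there is such a polynomial $f$ with $|g-f|\le\epsilon\lambda$ on $[0,1]$. Replacing $g$ by $f$ changes the trace by at most $\epsilon\tr(P\hat HP)=O(\epsilon Np)$, and the main term by at most $\epsilon Np/2$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
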